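# A short proof of convergence for penalisation and relaxation methods for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit two classical methods for the Mathematical Program with Complementarity Constraints (MPCC): sequential penalisation and Scholtes relaxation. Ward, Zemkoho and Ahipaşaoğlu proved that feasible limits of inexact iterates of either method are C-stationary under a weak constraint qualification, the MPCC-MFCQ-C, and S-stationary under the MPCC-MFCQ-R and a decay assumption. We give one short proof of all four statements, directly from the definitions. It rests on an identity between the multipliers that holds at every iterate and survives rescaling, so the active sets of the iterates never have to be examined. As an application, we show that when errors are allowed in all the optimality conditions of the Scholtes subproblem with parameter $\tau$, a tolerance $o(\sqrt{\tau})$ suffices, and that this order is sharp.

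**Keywords:** Complementarity constraints, Penalisation, Relaxation, C-stationarity, Fritz John conditions

**MSC Classification:** 65K05, 90C30, 90C33

## 1 Introduction

Complementarity constraints arise whenever an optimisation problem contains an equilibrium model or the optimality conditions of a second problem [2]. The resulting Mathematical Program with Complementarity Constraints (MPCC) violates the usual Constraint Qualifications (CQs), and is commonly solved through a sequence of more regular problems. Penalisation adds the products of the complementary functions to the objective, whereas Scholtes relaxation bounds them by a small parameter. In both cases, one asks which stationarity conditions hold at a limit of approximate Karush–Kuhn–Tucker (KKT) points of the subproblems.

Under the MPCC version of the linear independence CQ, C-stationarity of the limit was established by Scholtes [4] for relaxation and in [7–9] for penalisation. For relaxation, Hoheisel, Kanzow and Schwartz [5] needed only the Mangasarian–Fromovitz CQ (MFCQ) for the tightened program, called the MPCC-MFCQ-T in [1]. Kanzow and Schwartz [6] extended this to inexact iterates. Sequential optimality conditions [10, 11] offer another route, in which one verifies an asymptotic condition for each algorithm and then a regularity property at the limit.

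Ward, Zemkoho and Ahipaşaoğlu [1] introduced the MPCC-MFCQ-C, which is strictly weaker than the MPCC-MFCQ-T. Their main result [1, Theorems 3.1 and 3.4] is that it yields C-stationarity for both inexact methods, and that the still weaker MPCC-MFCQ-R yields S-stationarity under a decay assumption. They treat the two methods separately. Much of each proof goes into showing that the limiting multipliers of inactive complementarity functions vanish. This is done by case distinctions, once for a normalised multiplier sequence and again, by a different argument, for the original one.

In this paper, we remove that work. For a complementary pair $G_i,H_i$, the usual augmented multipliers $\hat\nu_i,\hat\xi_i$ satisfy

$$
\hat\nu_i\,G_i=\hat\xi_i\,H_i \tag{1.1}
$$

at every iterate of either method, whichever constraints are active. This identity contains no penalty or relaxation parameter and is homogeneous in the multipliers. It therefore passes to a normalised limit, whether or not the multipliers are bounded. At the limit, one of $G_i,H_i$ is zero, so both sides vanish. That is the required conclusion. To the best of our knowledge, this use of (1.1) is new. The other ingredients are known, and are credited after the proof.

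Section 2 recalls the definitions. Section 3 gives the proof and obtains both theorems of [1] as special cases. Section 4, which is not needed for those theorems, applies the argument to a weaker notion of approximate KKT point.

## 2 Preliminaries on MPCCs

For vectors $u,v$, we write $0\le u\perp v\ge0$ if $u_i\ge0$, $v_i\ge0$ and $u_iv_i=0$ for all $i$. We study the problem

$$
\min_{z\in\mathbb R^n} f(z)\quad\text{subject to}\quad g(z)\ge0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0, \tag{MPCC}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^r$ are continuously differentiable.

### 2.1 Constraint qualifications

A feasible point $z^*$ determines the index sets

$$
\begin{aligned}
I^g&:=\{i: g_i(z^*)=0\}, & I^{G}&:=\{i: G_i(z^*)=0<H_i(z^*)\},\\
I^{GH}&:=\{i: G_i(z^*)=H_i(z^*)=0\}, & I^{H}&:=\{i: H_i(z^*)=0<G_i(z^*)\}.
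\end{aligned}
$$

The indices in $I^{GH}$ are called *biactive*.

**Definition 2.1** ([1, Definitions 2.2 and 2.3]). Let $J\subseteq I^{GH}$. We say that $\mathrm{MFCQ}_J$ holds at $z^*$ if the family

$$
\nabla h_i(z^*)\ \ (i=1,\dots,q),\qquad \nabla G_i(z^*)\ \ (i\in I^G),\qquad \nabla H_i(z^*)\ \ (i\in I^H) \tag{2.1}
$$

is linearly independent, and there is a vector $d$, orthogonal to this family, such that

$$
\begin{aligned}
&\nabla g_i(z^*)^\top d>0 &&\text{for } i\in I^g,\\
&\nabla G_i(z^*)^\top d>0,\quad \nabla H_i(z^*)^\top d>0 &&\text{for } i\in I^{GH}\setminus J,\\
&\nabla G_i(z^*)^\top d<0,\quad \nabla H_i(z^*)^\top d<0 &&\text{for } i\in J.
\end{aligned} \tag{2.2}
$$

The *MPCC-MFCQ-C* requires $\mathrm{MFCQ}_J$ for every $J\subseteq I^{GH}$. The *MPCC-MFCQ-R* requires it only for $J=\emptyset$.

### 2.2 Stationarity

We give the objective its own multiplier $\alpha$ and define

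$$
\mathcal L(z,\alpha,\lambda,\mu,\nu,\xi):=\alpha f(z)-\lambda^\top g(z)-\mu^\top h(z)-\nu^\top G(z)-\xi^\top H(z).
$$

This function is linear in $(\alpha,\lambda,\mu,\nu,\xi)$.

**Definition 2.2** ([3]). A feasible point $z^*$ is *C-stationary* if there are multipliers $(\lambda,\mu,\nu,\xi)$ such that

$$
\begin{gathered}
\nabla_z\mathcal L(z^*,1,\lambda,\mu,\nu,\xi)=0,\qquad 0\le\lambda\perp g(z^*)\ge0,\\
\nu_i=0\ \text{ for } i\in I^H,\qquad \xi_i=0\ \text{ for } i\in I^G,\qquad \nu_i\xi_i\ge0\ \text{ for } i\in I^{GH}.
\end{gathered}
$$

It is *S-stationary* if, in addition, they can be chosen with $\nu_i,\xi_i\ge0$ for $i\in I^{GH}$.

## 3 Solution methods

The subproblems of both methods keep the constraints $g\ge0$, $h=0$, $G\ge0$ and $H\ge0$, and differ only in their treatment of the products $G_iH_i$. Their approximate KKT conditions therefore share the form

$$
\Big\|\nabla_z\mathcal L(z,1,\lambda,\mu,\nu,\xi)+\sum_{i=1}^r\omega_i\big[H_i(z)\nabla G_i(z)+G_i(z)\nabla H_i(z)\big]\Big\|\le\epsilon, \tag{3.1}
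$$

$$
h(z)=0,\qquad 0\le\lambda\perp g(z)\ge0,\qquad 0\le\nu\perp G(z)\ge0,\qquad 0\le\xi\perp H(z)\ge0. \tag{3.2}
$$

We first study this system with an arbitrary $\omega\in\mathbb R^r$.

### 3.1 Convergence

**Theorem 3.1.** *For $t\in\mathbb N$, let $(z^t,\lambda^t,\mu^t,\nu^t,\xi^t,\omega^t)$ satisfy (3.1)–(3.2) with tolerance $\epsilon^t\to0$. Suppose that $z^t\to z^*$ and $G(z^*)^\top H(z^*)=0$. Then $z^*$ is feasible for (MPCC), and the following hold.*

*(i) If the MPCC-MFCQ-C holds at $z^*$, then $z^*$ is C-stationary.*

*(ii) If the MPCC-MFCQ-R holds at $z^*$, and $\omega_i^tG_i(z^t)\to0$ and $\omega_i^tH_i(z^t)\to0$ for all $i\in I^{GH}$, then $z^*$ is S-stationary.*

*Proof.* Feasibility follows from (3.2), continuity and $G(z^*)^\top H(z^*)=0$. Write $G_i^t:=G_i(z^t)$ and $H_i^t:=H_i(z^t)$, and set

$$
\hat\nu_i^t:=\nu_i^t-\omega_i^tH_i^t,\qquad \hat\xi_i^t:=\xi_i^t-\omega_i^tG_i^t,\qquad a^t:=(1,\lambda^t,\mu^t,\hat\nu^t,\hat\xi^t).
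$$

Then (3.1) reads $\|\nabla_z\mathcal L(z^t,a^t)\|\le\epsilon^t$. Since $\nu_i^tG_i^t=\xi_i^tH_i^t=0$, we have, for all $i$ and $t$,

$$
\hat\nu_i^tG_i^t=-\omega_i^tG_i^tH_i^t=\hat\xi_i^tH_i^t,\qquad
\hat\nu_i^t\hat\xi_i^t=\nu_i^t\xi_i^t+(\omega_i^t)^2G_i^tH_i^t\ge0. \tag{3.3}
$$

Along a subsequence, $a^t/\|a^t\|$ converges to a unit vector $a=(\alpha,\lambda,\mu,\nu,\xi)$ with $\alpha\ge0$. By homogeneity, continuity and $\|a^t\|\ge1$,

$$
\nabla_z\mathcal L(z^*,a)=0,\qquad 0\le\lambda\perp g(z^*)\ge0,\qquad \nu_iG_i(z^*)=\xi_iH_i(z^*),\qquad \nu_i\xi_i\ge0. \tag{3.4}
$$

The third relation gives $\nu_i=0$ on $I^H$ and $\xi_i=0$ on $I^G$.

Let $J:=\{i\in I^{GH}:\nu_i+\xi_i<0\}$. By the fourth relation, $\nu_i,\xi_i\le0$ on $J$ and $\nu_i,\xi_i\ge0$ on $I^{GH}\setminus J$. In part (ii) we have $J=\emptyset$, because $\hat\nu_i^t+\hat\xi_i^t\ge-\omega_i^t(G_i^t+H_i^t)\to0$ for $i\in I^{GH}$. So $\mathrm{MFCQ}_J$ holds in both parts. Let $d$ be the vector it provides.

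If $\alpha=0$, then

$$
0=-\nabla_z\mathcal L(z^*,a)^\top d=\sum_{i\in I^g}\lambda_i\nabla g_i(z^*)^\top d+\sum_{i\in I^{GH}}\nu_i\nabla G_i(z^*)^\top d+\sum_{i\in I^{GH}}\xi_i\nabla H_i(z^*)^\top d.
$$

By (2.2), each summand is positive unless its multiplier is zero, so all these multipliers vanish. The equation $\nabla_z\mathcal L(z^*,a)=0$ then involves only the independent family (2.1). This forces $a=0$, contradicting $\|a\|=1$.

Hence $\alpha>0$. The multipliers $a/\alpha$ show that $z^*$ is C-stationary, and S-stationary when $J=\emptyset$. ∎

Several parts of this argument come from earlier work.

- The augmented multipliers are standard [4, 7, 8], and the second relation in (3.3) appears in the proof of [1, Theorem 3.1].
- Normalising the objective multiplier together with the others is the device of McShane's proof of the Fritz John rule [13]. Excluding $\alpha=0$ by means of $d$ goes back to Mangasarian and Fromovitz [14].
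- The Fritz John form of C-stationarity is in Scheel and Scholtes [3]. Guo, Lin and Ye [12] write MPCC stationarity without index sets.
- Bai, Zeng and Zhang [15] also treat penalisation and relaxation through one first-order system, for a gap-function reformulation of bilevel programs.

The closest antecedent of (1.1) is the ratio $|\hat\nu_i^t|/|\hat\xi_i^t|=H_i^t/G_i^t$, which is used in [1] for large $t$ in one branch of a case distinction at non-biactive indices. The simplification comes from noticing that its signed, cross-multiplied form holds at all indices and all iterates. Table 1 shows what this removes.

**Table 1.** Structure of the convergence proofs.

| | Penalisation in [1] | Relaxation in [1] | Theorem 3.1 (both) |
|---|---|---|---|
| Definition of augmented multipliers | one formula | three cases | one formula |
| Passages to the limit | two | two | one |
| Cases on the constraints active at $z^t$ | yes | yes | none |
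| $\nu_i=0$ on $I^H$, $\xi_i=0$ on $I^G$ | ratio estimate, then a bound on the penalty parameter | ratio estimate, then a bound on $\omega_i^t$ | read off from (3.4) |
| Form of the CQ used | dual form, from a lemma | dual form, from a lemma | the definition |

### 3.2 Penalisation

For a penalty parameter $\pi\ge0$, the penalised problem is

$$
\min_z\ f(z)+\pi\,G(z)^\top H(z)\quad\text{subject to}\quad g(z)\ge0,\ \ h(z)=0,\ \ G(z)\ge0,\ \ H(z)\ge0. \tag{$\mathcal P_\pi$}
$$

As in [1], a point $z$ is an *$\epsilon$-KKT point* of $(\mathcal P_\pi)$ if (3.1)–(3.2) hold for some multipliers with $\omega_i=\pi$ for all $i$. The sequential method [1, Algorithm 1] computes such points for $\pi^t\uparrow\infty$ and $\epsilon^t\downarrow0$.

**Corollary 3.2** ([1, Theorem 3.1]). *Let $z^t$ be an $\epsilon^t$-KKT point of $(\mathcal P_{\pi^t})$, where $\epsilon^t\to0$. Suppose that $z^t\to z^*$ and $G(z^*)^\top H(z^*)=0$.*

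*(i) Under the MPCC-MFCQ-C at $z^*$, this point is C-stationary.*

*(ii) Under the MPCC-MFCQ-R at $z^*$, this point is S-stationary, provided that $\pi^tG_i(z^t)\to0$ and $\pi^tH_i(z^t)\to0$ for all $i\in I^{GH}$.*

*Proof.* Take $\omega_i^t=\pi^t$ in Theorem 3.1. ∎

The hypothesis $G(z^*)^\top H(z^*)=0$ is also made in [1], and cannot be dropped [1, Example 3.3].

### 3.3 Relaxation

For a relaxation parameter $\tau>0$, the subproblem of Scholtes [4] is

$$
\begin{aligned}
\min_z\ f(z)\quad\text{subject to}\quad &g(z)\ge0,\ \ h(z)=0,\ \ G(z)\ge0,\ \ H(z)\ge0,\\
&G_i(z)H_i(z)\le\tau\quad\text{for } i=1,\dots,r.
\end{aligned} \tag{$\mathcal R_\tau$}
$$

As in [1], a point $z$ is an *$\epsilon$-KKT point* of $(\mathcal R_\tau)$ if (3.1)–(3.2) hold for some multipliers with $0\le\omega_i\perp\tau-G_i(z)H_i(z)\ge0$ for all $i$.

**Corollary 3.3** ([1, Theorem 3.4]). *Let $z^t$ be an $\epsilon^t$-KKT point of $(\mathcal R_{\tau^t})$, with multipliers $\omega^t$ for the product constraints. Suppose that $\tau^t\to0$, $\epsilon^t\to0$ and $z^t\to z^*$.*

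*(i) Under the MPCC-MFCQ-C at $z^*$, this point is C-stationary.*

*(ii) Under the MPCC-MFCQ-R at $z^*$, this point is S-stationary, provided that $\omega_i^tG_i(z^t)\to0$ and $\omega_i^tH_i(z^t)\to0$ for all $i\in I^{GH}$.*

*Proof.* Since $0\le G(z^t)^\top H(z^t)\le r\tau^t\to0$, Theorem 3.1 applies. ∎

**Remark 3.4.** Theorem 3.1 does not restrict the sign of $\omega^t$. It therefore also covers the variants in which the product constraints are replaced by $G_i(z)H_i(z)=\tau$ or by $G(z)^\top H(z)\le\tau$.

## 4 Application

The $\epsilon$-KKT points above may have an error only in the gradient equation. Kanzow and Schwartz [6] allow errors in every KKT condition, and obtain C-stationarity under the MPCC-MFCQ-T when $\epsilon^t=o(\tau^t)$. Since (3.3) is purely algebraic, such errors are easy to follow through it, and both of these assumptions can be weakened.

We call $z$ a *fully inexact $\epsilon$-KKT point* of $(\mathcal R_\tau)$ if $|h_i(z)|\le\epsilon$ for all $i$ and there are multipliers satisfying (3.1) such that each pair $(c,m)$ among

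$$
(g_i(z),\lambda_i),\qquad (G_i(z),\nu_i),\qquad (H_i(z),\xi_i),\qquad (\tau-G_i(z)H_i(z),\ \omega_i)
$$

satisfies

$$
c\ge-\epsilon,\qquad m\ge-\epsilon,\qquad |cm|\le\epsilon. \tag{4.1}
$$

**Proposition 4.1.** *Corollary 3.3 remains true for fully inexact $\epsilon^t$-KKT points, provided that $\epsilon^t=o(\sqrt{\tau^t})$.*

*Proof.* Passing to the limit in the constraints shows that $z^*$ is feasible for (MPCC). Replace the negative components of $\lambda^t,\nu^t,\xi^t$ by zero. This preserves (4.1). It changes the left side of (3.1) by $O(\epsilon^t)$, because the gradients are bounded along $(z^t)$.

Define $\hat\nu^t$, $\hat\xi^t$ and $a^t$ as in the proof of Theorem 3.1. Omitting the indices $i$ and $t$, we obtain in place of (3.3)

$$
|\hat\nu G-\hat\xi H|=|\nu G-\xi H|\le2\epsilon
$$

and

$$
\hat\nu\hat\xi=\nu\xi+\tau\omega^2-\omega\big[\omega(\tau-GH)+\nu G+\xi H\big]\ \ge\ \tau\omega^2-3\epsilon|\omega|\ \ge\ -\frac{9\epsilon^2}{4\tau}.
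$$

Both error bounds tend to zero, as do $\nabla_z\mathcal L(z^t,a^t)$ and $\lambda_i^tg_i(z^t)$. Division by $\|a^t\|\ge1$ or by its square does not enlarge them. Hence (3.4) still holds, and the rest of the proof of Theorem 3.1 applies unchanged. ∎

The order of the tolerance cannot be improved.

**Example 4.2.** For $\kappa>0$, consider

$$
\min_{z\in\mathbb R^2}\ \kappa(z_1-z_2)\quad\text{subject to}\quad 0\le z_1\perp z_2\ge0.
$$

The MPCC-MFCQ-C holds at the origin, with $d=\pm(1,1)$. The gradient equation there forces $(\nu,\xi)=(\kappa,-\kappa)$, so the origin is not C-stationary.

Now take $z=(\sqrt\tau,\sqrt\tau)$ with $\nu=2\kappa$, $\xi=0$ and $\omega=\kappa/\sqrt\tau$. Every KKT condition of $(\mathcal R_\tau)$ holds exactly, except that $\nu G(z)=2\kappa\sqrt\tau$. These points are thus fully inexact $\epsilon$-KKT points with $\epsilon=2\kappa\sqrt\tau$, and they converge to the origin as $\tau\to0$. Since $\kappa$ is arbitrary, Proposition 4.1 fails if $o(\sqrt{\tau^t})$ is replaced by any fixed positive multiple of $\sqrt{\tau^t}$.

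## 5 Conclusion

The two convergence theorems of [1] follow from one identity, one sign condition and a single normalised limit. Beyond the definitions, the proof uses only continuity and the compactness of the unit sphere. The same two relations also give the sharp tolerance $o(\sqrt\tau)$ for the fully inexact Scholtes relaxation.
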